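# On the Exact Cost of Restricted Hypotheses in Online and Equivalence-Query Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner is often required to predict with hypotheses from a prescribed class. Its number of mistakes, and equally the number of equivalence queries it needs, is governed by the Littlestone dimension $L$ and the dual Helly number $K$. Hanneke, Livni and Moran proved the upper bound $O(LK\log K)$, which leaves a logarithmic gap to the known worst-case lower bound $\Omega(LK)$. We close this gap and find the leading constant: for every $L\ge2$, the worst case is $(L-1)K(\ln K+O(\ln\ln K))$. The logarithm also persists for proper learners, whose hypotheses come from the target class itself. For them we prove the lower bound $\Omega(LK\min\{L,\ln K\})$, and the asymptotic value $LK\ln K$ when $K$ and $L/\ln K$ tend to infinity. The same construction shows that the known margin-error bound for mixtures of concepts is optimal.

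## 1 INTRODUCTION

In *learning from equivalence queries* [1], a learner proposes hypotheses and receives a counterexample to each wrong one. Up to one final query, this is the *mistake-bound model* of online learning [10]. If arbitrary hypotheses are allowed, the optimal number of mistakes for a concept class $\mathcal C$ is its *Littlestone dimension* $L$.

Usually, however, hypotheses must come from a given class $\mathcal H$, for example because they have to be automata or formulas of a certain form. The learner is *proper* if $\mathcal H=\mathcal C$. A second parameter then enters, the *dual Helly number* $K$ [3], also called the strong consistency dimension [2]. Like the related certificate size of [8], it measures how many examples it takes to witness an inconsistency.

How the mistake bound depends on these parameters is a basic question of query learning. Balcázar et al. [2] showed that $\lceil K\ln|\mathcal C|\rceil$ queries suffice for finite classes. Chase and Freitag [4] removed the dependence on $|\mathcal C|$ with the bound $K^L$. They also obtained $O(LK)$ when membership queries are available in addition. Hanneke, Livni and Moran [7] then proved $O(LK\log K)$ without membership queries. Classical examples give $\Omega(LK)$, so their theorem determines the worst case up to a factor $\log K$. To our knowledge, it has remained open whether this factor is needed. Recent work on randomized proper learners [5] concerns a different quantity, the expected number of mistakes over a given horizon.

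A logarithm of $K$ is known to occur in proper PAC learning [3], where the examples are drawn at random. Here the learner steers the game through its hypotheses, and the lower bound has to hold however it steers. The proper case has a further difficulty. Keeping $K$ small calls for a rich supply of hypotheses, but each of them is then also a possible target and may increase $L$.

**Contributions.** In this paper we **(1)** sharpen the upper bound of [7] to leading term $(L-1)K\ln K$, **(2)** construct codes that attain this value for every $L\ge2$, **(3)** introduce a grafting operation that turns the codes into proper classes while paying for the additional hypotheses only once, **(4)** deduce that the bound is tight for proper learners whenever $L=\Omega(\ln K)$, and **(5)** show that the margin-error bound of [7] is tight. Tab. 1 summarizes the results. For proper learners with $L=o(\ln K)$ we improve the lower bound but do not determine the exact order.

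*Table 1: Worst-case bounds.*

| Setting | Previously known (see [7]) | This paper |
|---|---|---|
| Pairs $(\mathcal C,\mathcal H)$, $L\ge2$ | $\Omega(LK)$, $O(LK\log K)$ | $(L-1)K(\ln K+O(\ln\ln K))$ |
| Proper, $K\to\infty$, $L/\ln K\to\infty$ | $\Omega(LK)$, $O(LK\log K)$ | $(1+o(1))LK\ln K$ |
| Proper, all $K,L$ | $\Omega(LK)$, $O(LK\log K)$ | $\Omega(LK\min\{L,\ln K\})$ |
| Mixtures, errors above $\varepsilon$, $L\ge2$ | $O(\frac L\varepsilon\log\frac1\varepsilon)$ | $\Theta(\frac L\varepsilon\log\frac1\varepsilon)$ for small $\varepsilon$ |

## 2 PRELIMINARIES

Let $\mathcal C,\mathcal H\subseteq\{0,1\}^X$ be nonempty classes over a domain $X$. An *example* is a pair $(x,y)\in X\times\{0,1\}$. It is *positive* if $y=1$ and *negative* otherwise. A *sample* is a set of examples, and it is *$\mathcal C$-realizable* if some member of $\mathcal C$ agrees with all of them. For $V\subseteq\mathcal C$ we write $V_{x,y}=\{c\in V:c(x)=y\}$.

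In each round, a deterministic learner announces some $h\in\mathcal H$ and then receives an example $(x,y)$. It makes a *mistake* if $h(x)\ne y$. We denote by $\mathrm{MB}(\mathcal C,\mathcal H)$ the least number of mistakes it can guarantee on all $\mathcal C$-realizable sequences. For $\mathcal C\subseteq\mathcal H$, the optimal number of equivalence queries is $\mathrm{MB}(\mathcal C,\mathcal H)+1$ [7].

An adversary *forces $m$ mistakes on $(\mathcal C,\mathcal H)$* if, for $m$ rounds, it answers every announced hypothesis with a misclassified example and keeps its examples $\mathcal C$-realizable. This implies $\mathrm{MB}(\mathcal C,\mathcal H)\ge m$. Such an adversary also works against randomized equivalence-query learners, because it sees each hypothesis before it answers.

The *Littlestone dimension* $\mathrm L(V)$ is the largest depth of a complete binary tree, with inner nodes labeled by points and the two outgoing edges by $0$ and $1$, all of whose root-to-leaf paths are $V$-realizable. We set $\mathrm L(\emptyset)=-1$. We use two facts from [10], valid for nonempty $V$ of finite dimension:

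- $\mathrm L(V)$ is the optimal mistake bound for $V$ with unrestricted hypotheses.
- For every $x$, both $V_{x,0}$ and $V_{x,1}$ have dimension at most $\mathrm L(V)$, and one of them has dimension at most $\mathrm L(V)-1$.

The *dual Helly number* $\mathrm K(\mathcal C,\mathcal H)$ is the least $k\ge2$ such that every $\mathcal H$-unrealizable sample contains a $\mathcal C$-unrealizable sample of size at most $k$. For integers $K\ge2$ and $L\ge1$ we study

$$F(K,L)=\sup\{\mathrm{MB}(\mathcal C,\mathcal H):\ \mathrm K(\mathcal C,\mathcal H)\le K,\ \mathrm L(\mathcal C)\le L\}$$

and its proper counterpart $P(K,L)$, in which $\mathcal H=\mathcal C$ is required. Clearly $P\le F$. All constants in $O$, $\Omega$ and $\Theta$ are absolute, and additive error terms may have either sign. We write $[q]=\{1,\dots,q\}$.

**Example:** Let $q\ge2$. The domain $[M]\times[q]$ consists of $M$ *rows* of $q$ *cells*. Identify a word $w\in[q]^M$ with the concept that is positive exactly on the cells $(i,w_i)$, and let $\mathcal W$ be the class of all words. It has the following property.

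> (W) Every $\mathcal W$-unrealizable sample contains either two examples that are jointly $\mathcal W$-unrealizable, or the $q$ negative examples of one row.

Indeed, some row of such a sample admits no symbol. If this row has a positive example, that example fixes the symbol and another example contradicts it. Otherwise all $q$ cells of the row are labeled negative. Hence $\mathrm K(\mathcal W,\mathcal W)\le q$. Also $\mathrm L(\mathcal W)\le M$, since one can predict $1$ only on cells already seen to be positive.

The *row adversary with parameter $r$* spends $r$ rounds on each row. In each of these rounds it presents, with label $0$, the cell of that row on which the hypothesis is positive. It causes $Mr$ mistakes and excludes at most $r$ symbols per row. This is Angluin's argument for singletons [1], applied row by row. Taking $q=K$, $M=L$ and $r=q-1$ recovers the classical bound

$$P(K,L)\ge L(K-1).\tag{1}$$

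## 3 ANALYSIS OF THE WORST-CASE MISTAKE BOUND

We first prove the upper bound. We then find a subclass of $\mathcal W$ that has small dimension and still survives the row adversary, which gives the matching lower bound. Finally, we transfer this bound to proper learners and to mixtures.

**A Measure on Version Spaces.** The upper bound follows the weighted version space method of [7]. Recasting it as a single integer-valued potential makes the leading term visible. Fix a pair with $\mathrm K(\mathcal C,\mathcal H)\le K$ and $\mathrm L(\mathcal C)\le L$, and an integer $\lambda>K$.

**Definition 1.** A nonempty $U\subseteq\mathcal C$ has *weight* $\lambda^{\mathrm L(U)}$, and the empty class has weight $0$. For $V\subseteq\mathcal C$, let $\Phi(V)$ be the least total weight of a finite family of subclasses of $\mathcal C$ that covers $V$.

The function $\Phi$ is integer-valued, monotone and subadditive, and $1\le\Phi(V)\le\lambda^L$ for nonempty $V$. When a class is split at a point, one part has at most its weight and the other at most $1/\lambda$ times its weight. Splitting every member of an optimal cover therefore gives

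$$\Phi(V_{x,0})+\Phi(V_{x,1})\le(1+1/\lambda)\,\Phi(V).\tag{2}$$

**Proposition 1.** *For every integer $s\ge2$,*

$$F(K,L)\le\frac{s}{s-1}\,K\big((L-1)\ln K+L\ln s\big)+K.$$

*Proof.* Put $\lambda=sK$ and $\delta=1/K-1/\lambda$. For nonempty $V\subseteq\mathcal C$, consider the examples that would make little progress:

$$S_V=\{(x,y):\ \Phi(V_{x,y})>(1-\delta)\Phi(V)\}.$$

We claim that $S_V$ is $\mathcal H$-realizable. Otherwise it contains a $\mathcal C$-unrealizable sample $(x_1,y_1),\dots,(x_k,y_k)$ with $1\le k\le K$. The classes $V_{x_i,1-y_i}$ then cover $V$. By (2), each of them satisfies

$$\Phi(V_{x_i,1-y_i})<(\delta+1/\lambda)\Phi(V)=\Phi(V)/K,$$

which contradicts subadditivity.

The learner maintains the class $V$ of concepts consistent with the examples so far, and announces a hypothesis that realizes $S_V$. An example causing a mistake lies outside $S_V$. It therefore multiplies $\Phi(V)$ by at most $1-\delta$, and by integrality it lowers $\Phi(V)$ by at least one. After $\lceil\delta^{-1}\ln(\lambda^L/K)\rceil$ mistakes we have $\Phi(V)\le K$, and at most $K-1$ further mistakes are possible. Substituting $\delta^{-1}=Ks/(s-1)$ gives the bound. ∎

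In particular, $F(K,1)=\Theta(K)$ by (1). So a logarithmic factor can only arise for $L\ge2$.

**Evasive Codes.** The row adversary does not need all of $\mathcal W$ as potential targets. It only needs one word that avoids the symbols it has excluded.

**Definition 2.** A code $\Gamma\subseteq[q]^M$ is *$(a,r)$-evasive* if

**(1)** any two distinct words of $\Gamma$ agree in fewer than $a$ positions, and

**(2)** for all sets $E_1,\dots,E_M\subseteq[q]$ of size at most $r$, some $u\in\Gamma$ satisfies $u_i\notin E_i$ for every $i$.

**Example (cont'd):** For $q=M=3$, the words with $w_1+w_2+w_3\equiv0\pmod3$ form a $(2,1)$-evasive code. Two positions determine the third, and the sum of any two 2-element subsets of $\mathbb Z_3$ is all of $\mathbb Z_3$.

The first condition limits the dimension, and the second keeps the adversary consistent.

**Proposition 2.** *Let $\Gamma\subseteq[q]^M$ be $(a,r)$-evasive. Then:*

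**(1)** *There is a learner with unrestricted hypotheses that makes at most $a$ mistakes on every target in $\Gamma$ and at most $M+1$ mistakes on every target in $\mathcal W$. In particular, $\mathrm L(\Gamma)\le a$.*

**(2)** $\mathrm K(\Gamma,\mathcal W)\le q$.

**(3)** *The row adversary forces $Mr$ mistakes on $(\Gamma,\mathcal W)$.*

*Proof.* (1) The learner has two rules. If exactly one codeword is consistent with the examples so far, it predicts with that codeword. Otherwise it predicts $1$ exactly on the cells already seen to be positive. Every mistake of the second rule reveals a new positive cell.

If the target is a codeword, the first rule never errs. It applies at the latest when $a$ positive cells are known, so there are at most $a$ mistakes. If the target is an arbitrary word, the first rule errs at most once, because afterwards no codeword is consistent. The second rule errs at most $M$ times.

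(2) This follows from (W) and $\Gamma\subseteq\mathcal W$.

(3) The adversary excludes at most $r$ symbols per row, so some codeword is consistent with all its examples. ∎

It remains to make $Mr$ as large as possible for given $a$ and $q$. We combine the greedy construction of codes [6] with the usual random construction of hitting sets for combinatorial rectangles (cf. [9]). Estimating the probability of a conflict *inside each rectangle* gives both properties at once.

**Proposition 3.** *Let $a,t,g\ge2$ and $q\ge e^g(5tg)^4$ be integers. Put*

$$M=(a-1)(t-1)g,\qquad r=\lfloor q/t\rfloor.$$

*Then there is an $(a,r)$-evasive code in $[q]^M$, and*

$$Mr\ge(1-2/t)(a-1)\,g\,q.\tag{3}$$

*Proof.* Since $q\ge t^2$, we have $(t-1)r\ge q(1-1/t)(1-t/q)\ge q(1-2/t)$, which gives (3). Note also that $a\le M\le atg$.

Call a product $A_1\times\dots\times A_M$ with $A_i\subseteq[q]$ and $|A_i|=q-r$ a *rectangle*. There are at most $2^{Mq}$ rectangles, and condition (2) of Def. 2 says that $\Gamma$ meets all of them. Each has density

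$$\beta=(1-r/q)^M\ge(1-1/t)^M\ge e^{-M/(t-1)}=e^{-(a-1)g}.$$

Let $Z=(q-r)^a/\binom Ma$. We have $q-r\ge q/2$ and $\binom Ma\le(etg)^a$, and also $8M\le8atg\le(4tg)^a$. Using $8e\le25$ and $a\le2(a-1)$, we obtain

$$\frac{Z\beta}{8Mq}\ \ge\ \frac{(qe^{-g})^{a-1}}{(8e\,t^2g^2)^a}\ \ge\ \left(\frac{qe^{-g}}{(5tg)^4}\right)^{a-1}\ge\ 1.\tag{4}$$

In particular $Z\ge8$, so $N=\lfloor Z/2\rfloor$ satisfies $N\ge Z/4$.

Draw $N$ independent uniform words in sequence. Keep a word if it agrees with every previously kept word in fewer than $a$ positions. The set $\Gamma$ of kept words satisfies condition (1).

Fix a rectangle $B$, and condition on the draws made so far. The next word lies in $B$ with probability $\beta$. Given that it does, its coordinates are independent and uniform on sets of size $q-r$. It then agrees with a fixed word in at least $a$ positions with probability at most $\binom Ma(q-r)^{-a}=1/Z$. Fewer than $N\le Z/2$ words have been kept, so it is kept with conditional probability at least $1/2$.

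Thus each draw adds a word of $B$ to $\Gamma$ with probability at least $\beta/2$, whatever happened before. By (4),

$$\Pr[\Gamma\cap B=\emptyset]\le e^{-N\beta/2}\le e^{-Z\beta/8}\le e^{-Mq}.$$

Since $2^{Mq}e^{-Mq}<1$, some outcome meets every rectangle. ∎

For $q\ge e^{40}$, define

$$g_q=\lfloor\ln q-8\ln\ln q-7\rfloor.$$

Then $g_q\ge2$ and $g_q=\Theta(\ln q)$. Because $e^7>5^4$, Prop. 3 applies whenever

$$a\ge2,\qquad2\le t\le\ln q,\qquad2\le g\le g_q.\tag{5}$$

**The Bound for Pairs of Classes.** We can now prove our first main result.

**Proposition 4.** *For all $K\ge16$ and $L\ge2$,*

$$F(K,L)=(L-1)\,K\,\big(\ln K+O(\ln\ln K)\big).$$

*Moreover, $F(K,L)=\Theta(LK\ln K)$ for all $K,L\ge2$. The lower bounds are attained by finite classes $\mathcal C\subseteq\mathcal H$.*

*Proof.* Apply Prop. 1 with $s=\lceil\ln K\rceil+1$. Since $s/(s-1)\le1+1/\ln K$ and $L\le2(L-1)$, for $K\ge16$ we get

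$$F(K,L)\le(L-1)K(\ln K+4\ln s+2).$$

For the lower bound we may assume $K\ge e^{40}$, since smaller $K$ are absorbed by the error term. Apply Prop. 3 with $q=K$, $a=L$, $t=\lfloor\ln K\rfloor$ and $g=g_K$. By Prop. 2 and (3),

$$F(K,L)\ge(1-2/t)(L-1)\,g_K\,K\ge(L-1)K\big(\ln K-8\ln\ln K-O(1)\big).$$

This also proves the second claim for large $K$. For bounded $K$ it follows from (1) and Prop. 1 with $s=2$. ∎

So the logarithm is already needed at $L=2$. The codes have at most $K^L$ words. Hence the bound $\lceil K\ln|\mathcal C|\rceil$ of [2] is attained as well, including its leading constant, as $K,L\to\infty$.

**Grafting.** The pair $(\Gamma,\mathcal W)$ does not yet give a proper lower bound. If we use $\Gamma$ alone, we lose control of the dual Helly number. If we use $\mathcal W$ alone, the dimension rises to $M$ and we only recover (1).

We therefore keep all words, but attach a further learning problem to the codewords only. The other words keep the dual Helly number small, and they are dead ends. When the construction is iterated, the forced mistakes add up over the levels, whereas the dimension $M$ of the dead ends is paid only once.

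**Definition 3.** Let $\Gamma\subseteq[q]^M$, and let $\mathcal D$ be a class over a domain $Y$. The domain of the *graft* $\Gamma[\mathcal D]$ consists of the cells $[M]\times[q]$ and, for each $u\in\Gamma$, a separate *region* made of a new point $\sigma_u$ and the copy $\{u\}\times Y$ of $Y$. The graft has two kinds of concepts:

**(1)** For each $w\in[q]^M$, the *stub* of $w$ equals $w$ on the cells and is $0$ on all regions.

**(2)** For each $u\in\Gamma$ and $c\in\mathcal D$, the *branch concept* $b_{u,c}$ equals $u$ on the cells, is $1$ at $\sigma_u$, takes the value $c(y)$ at $(u,y)$, and is $0$ on all other regions.

To keep the dual Helly number from growing with each level, we track a slightly stronger property.

**Definition 4.** A class $\mathcal D$ is *$q$-tame* if every $\mathcal D$-unrealizable sample contains a $\mathcal D$-unrealizable sample with at most $q+1$ examples, of which at most $q$ are negative.

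A $q$-tame class satisfies $\mathrm K(\mathcal D,\mathcal D)\le q+1$.

**Proposition 5.** *Let $q\ge2$, let $\Gamma\subseteq[q]^M$ be $(a,r)$-evasive, and let $\mathcal G=\Gamma[\mathcal D]$. Then:*

**(1)** *If $\mathcal D$ is $q$-tame, so is $\mathcal G$.*

**(2)** $\mathrm L(\mathcal G)\le\max\{M+1,\ \mathrm L(\mathcal D)+a+1\}$.

**(3)** *If $m$ mistakes can be forced on $(\mathcal D,\mathcal D)$, then $Mr+m$ mistakes can be forced on $(\mathcal G,\mathcal G)$.*

*Proof.* (1) Let $S$ be $\mathcal G$-unrealizable. Suppose first that $S$ has no positive example in any region. Then every stub satisfies all region examples of $S$, so the cell examples of $S$ are $\mathcal W$-unrealizable. Every concept of $\mathcal G$ restricts to a word on the cells. Hence (W) provides a $\mathcal G$-unrealizable subsample of the required size.

Now suppose that $S$ has a positive example $e$ in the region of $u$. Only concepts of the form $b_{u,c}$ can satisfy $e$, and these all agree outside $\{u\}\times Y$. If they violate an example $e'\in S$ outside this copy, then $\{e,e'\}$ is the required subsample.

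Otherwise, the examples of $S$ in the copy, read as a sample over $Y$, are $\mathcal D$-unrealizable. Let $S'$ be a subsample of them given by the tameness of $\mathcal D$. No $b_{u,c}$ satisfies $S'$. If $S'$ contains a positive example, no other concept satisfies it either, and we are done. If $S'$ is entirely negative, then $|S'|\le q$, and $S'\cup\{e\}$ is the required subsample.

(2) We describe a learner with unrestricted hypotheses. On the cells it runs the learner of Prop. 2(1), using only the cell examples. On the regions it predicts $0$ until it sees a positive region example. Such an example identifies $u$ and shows that the target is some $b_{u,c}$. From then on, all region labels outside $\{u\}\times Y$ are known, and on this copy the learner runs an optimal learner for $\mathcal D$.

If the target is a stub, there are at most $M+1$ mistakes on cells and none on regions. If it is a branch concept, there are at most $a$ mistakes on cells and at most $1+\mathrm L(\mathcal D)$ on regions.

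(3) Every hypothesis in $\mathcal G$ has a positive cell in each row, so the row adversary causes $Mr$ mistakes. Choose a codeword $u$ consistent with its examples, and play $m$ more rounds as follows.

- If the hypothesis is some $b_{u,c}$, pass $c$ to the adversary for $\mathcal D$ and present its answer in the copy $\{u\}\times Y$.
- Any other hypothesis is $0$ at $\sigma_u$, and we present $(\sigma_u,1)$.

Every round is a mistake. The adversary for $\mathcal D$ is called at most $m$ times, so its examples are realized by some $c^*\in\mathcal D$. Then $b_{u,c^*}$ realizes the whole sequence. ∎

**Example (cont'd):** Take $a=2$, $t=4$ and $g=g_q$. Once the dimension has reached $M\approx3\ln q$, each further graft raises it by at most $3$. By (3), each graft adds at least $qg_q/2\approx\frac12q\ln q$ forced mistakes. The dual Helly number stays at most $q+1$ throughout.

**The Bound for Proper Learners.** Iterating the graft yields our second main result.

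**Proposition 6.**

**(1)** *For all $K\ge2$ and $L\ge1$, $P(K,L)=\Omega(LK\min\{L,\ln K\})$. In particular, $P(K,L)=\Theta(LK\ln K)$ for $L\ge\ln K$.*

**(2)** *If $K\to\infty$ and $L/\ln K\to\infty$, then $P(K,L)=(1+o(1))LK\ln K$.*

*The lower bounds are attained by finite classes.*

*Proof.* Suppose that $q=K-1\ge e^{40}$. Choose parameters as in (5), and let $\Gamma$ be the code of Prop. 3. Let $\mathcal D_0$ consist of the zero concept on a one-point domain. It is $q$-tame and has dimension $0$. Define $\mathcal D_{j+1}=\Gamma[\mathcal D_j]$. By Prop. 5 and induction,

$$\mathrm K(\mathcal D_j,\mathcal D_j)\le K,\qquad\mathrm L(\mathcal D_j)\le M+j(a+1),\qquad\mathrm{MB}(\mathcal D_j,\mathcal D_j)\ge jMr.$$

Together with (3), this shows that for $L\ge M$,

$$P(K,L)\ge\left\lfloor\frac{L-M}{a+1}\right\rfloor(1-2/t)(a-1)\,g\,q.\tag{6}$$

(1) If $K-1<e^{40}$ or $L<12$, then $\min\{L,\ln K\}$ is bounded by an absolute constant, and inequality (1) suffices. Otherwise choose $a=2$, $t=4$ and $g=\min\{g_q,\lfloor L/6\rfloor\}$. Then $M=3g\le L/2$, and (6) gives

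$$P(K,L)\ge\lfloor L/6\rfloor\,gq/2=\Omega(LK\min\{L,\ln K\}).$$

The upper bound $O(LK\ln K)$ is Prop. 1 with $s=2$.

(2) Fix an integer $t\ge3$, and take $a=t$ and $g=g_q$. Then $M\le t^2\ln K=o(L)$ and $gq=(1-o(1))K\ln K$. By (6),

$$\liminf\frac{P(K,L)}{LK\ln K}\ge\frac{t-1}{t+1}\left(1-\frac2t\right).$$

Since $t$ is arbitrary, the lower limit is at least $1$. The matching upper bound follows from $P\le F$ and Prop. 4. ∎

**Mixtures of Concepts.** A learner may also announce a convex combination $\bar h:X\to[0,1]$ of concepts in $\mathcal C$. Call a round an *$\varepsilon$-error* if $|\bar h(x)-y|>\varepsilon$. Hanneke, Livni and Moran [7] show that for every $\varepsilon\in(0,1/2)$, some such learner makes $O(\frac L\varepsilon\log\frac1\varepsilon)$ $\varepsilon$-errors on every realizable sequence. The logarithm is needed here too.

**Proposition 7.** *For every sufficiently small $\varepsilon>0$ and every $L\ge2$, there is a finite class of Littlestone dimension at most $L$ on which every learner using mixtures of concepts can be forced to make at least*

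$$\frac{L-1}{\varepsilon}\left(\ln\frac1\varepsilon-O\!\left(\ln\ln\frac1\varepsilon\right)\right)$$

*$\varepsilon$-errors on a realizable sequence.*

*Proof.* Put $q=\lceil1/\varepsilon\rceil-1$, and take the code $\Gamma$ of Prop. 3 with $a=L$, $t=\lfloor\ln q\rfloor$ and $g=g_q$. By Prop. 2, $\mathrm L(\Gamma)\le L$.

The values of a mixture on any row sum to $1$. Thus some cell of the row has value at least $1/q>\varepsilon$. The adversary presents such a cell with label $0$, and does so $r$ times in each row. Evasiveness makes these $Mr$ examples realizable, and each is an $\varepsilon$-error. The bound follows from (3) and $q\ge1/\varepsilon-1$. ∎

## 4 CONCLUSIONS

For online and equivalence-query learning with restricted hypotheses, we have shown that the worst-case cost at Littlestone dimension $L\ge2$ and dual Helly number $K$ is asymptotically $(L-1)K\ln K$. The logarithm in the bound of Hanneke, Livni and Moran therefore cannot be removed. This remains true for proper learners, and the corresponding logarithm for mixtures of concepts is necessary as well. One regime is left open: for proper learners with $2\le L=o(\ln K)$, our bounds are $\Omega(L^2K)$ and $O(LK\ln K)$.
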